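# Maximin Testing of the Degree of a Polynomial Characterizes Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a polynomial response of degree $d$ be observed on a centrally symmetric convex body $X\subset\mathbf R^n$, $n\ge2$. For fixed $k$ we test whether its degree is at most $d-k$, against alternatives at uniform distance one from this hypothesis. Let $\lambda_d(X)$ be the largest non-centrality parameter of the $F$-test that an approximate design can guarantee. We prove that $\lambda_d(X)$ has order $d^{-(n-1)/2}$ if $X$ is an ellipsoid, and is $O(d^{-n/2})$ for every other $X$. A cylinder attains the latter order. The smallest possible order, $d^{1-n}$, holds for an open dense set of bodies containing all polytopes, and for every planar body except the ellipse. For the ball and $k=1$, one explicit design is at least $1/4$-efficient in all degrees and dimensions.

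**Keywords**: maximin design, non-centrality parameter, best uniform approximation, convex body, inscribed ellipse.

## 1 Introduction.

A response surface is usually fitted by a polynomial of the lowest degree that the data do not reject. An experimenter who knew which higher-order terms to fear could measure where those terms show most clearly. For the case when they are unknown, Malyutov [11] constructed designs maximizing the minimal power of the $F$-test on a cube, a ball and a torus.

We ask how much is lost by not knowing the alternative, and which shape of the design region makes this loss smallest.

Two auxiliary bounds are given in section 2. They are applied to balls and their products in section 3. Section 4 contains the main result, on arbitrary symmetric convex bodies. Polytopes and the bodies close to them are treated in section 5.

To state the problem, let $X\subset\mathbf R^n$, $n\ge2$, be a compact convex set with interior points. We call it *symmetric* if $X=-X$. Let $\Pi_d$ be the space of real polynomials of total degree at most $d$. A response $\eta\in\Pi_d$ is measured with independent standard normal errors. The hypothesis is $\theta_{(1)}=0$, where $\theta_{(1)}$ consists of the $s$ coefficients of degrees $d-k+1,\dots,d$, and $1\le k\le d$. A design $\epsilon$ is a probability measure on $X$. The non-centrality parameter per measurement is

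$$\Delta(\epsilon,\theta_{(1)})=\min_{\tilde\eta\in\Pi_{d-k}}\int(\eta-\tilde\eta)^2d\epsilon .$$

To compare different regions, we measure an alternative by the error that the smaller model cannot avoid:

$$\|\theta_{(1)}\|=\min_{\tilde\eta\in\Pi_{d-k}}\ \max_{x\in X}|\eta(x)-\tilde\eta(x)|.\tag{1}$$

Put

$$\lambda_d(\epsilon)=\inf_{\|\theta_{(1)}\|=1}\Delta(\epsilon,\theta_{(1)}),\qquad \lambda_d(X)=\sup_\epsilon\lambda_d(\epsilon).$$

The value $\lambda_d(X)$ is an affine invariant of $X$. The best design against a known alternative (the $T$-optimal design of [2]) gives $\Delta=\|\theta_{(1)}\|^2$, see [6]. So $1/\lambda_d(X)$ is the factor by which ignorance of the alternative multiplies the number of measurements.

In asymptotic statements $X$ and $k$ are fixed and $d\to\infty$. The sign $\asymp$ means that the ratio stays between two positive constants; thus $s\asymp d^{n-1}$. Classical theory gives $\lambda_d(X)\ge1/s$ for every region. We obtain the following.

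(1) If $X$ is an ellipsoid, then $\lambda_d(X)\asymp d^{-(n-1)/2}\asymp1/\sqrt s$. If $X$ is a product of $r$ balls, then $\lambda_d(X)\asymp d^{1-(n+r)/2}$.

(2) If $X$ is symmetric and is not an ellipsoid, then $\lambda_d(X)=O(d^{-n/2})$. No smoothness is assumed, and the exponent is sharp.

(3) If $X$ is symmetric and close enough to a given symmetric polytope, then $\lambda_d(X)\asymp1/s$.

The explicit results of [11] concern Euclidean norms of the coefficients, as do the second-order $E$-optimal designs of [4]. A uniform norm of the bias appears in [11] in a remark on one variable and as an example of a rotatable norm on the ball, where the support of maximin designs is described but the value is not found. Our criterion is the standardized maximin criterion of Dette, Melas and Shpilev [5], who treat univariate polynomials whose degrees differ by two. For several factors, discriminating designs are computed numerically in [17]. The norm (1) has been evaluated for particular polynomials, see [1], [7]. We know of no earlier result on the growth of $1/\lambda_d(X)$ for $n\ge2$ beyond the bound $s$.

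Several tools are borrowed. Restricting a polynomial to an inscribed ellipse goes back to Visser [16] and Sarantopoulos [14]. The function $H$ of section 4 is dual to the Baran metric studied in [3]. The parametrization of normals is Minty's [12]. The test functions of section 3 are the highest weight spherical harmonics, which are also extremal in the $L^1$ estimate of [15].

## 2 Auxiliary Results.

The letters $c,C$ denote positive constants that do not depend on $d$.

Let $\epsilon$ have a nonsingular information matrix. Let $R_1,\dots,R_s$ be an orthonormal basis of the orthogonal complement of $\Pi_{d-k}$ in $\Pi_d\subset L^2(\epsilon)$, and put $K(x,x')=\sum_jR_j(x)R_j(x')$.

**Lemma 2.1.** *If $K(\cdot,x')$ is within uniform distance $B$ of $\Pi_{d-k}$ for each $x'\in X$, then $\lambda_d(\epsilon)\ge1/B$.*

**Proof.** By the Hahn–Banach theorem there is a signed measure $\mu$ on $X$ of total variation at most one that annihilates $\Pi_{d-k}$ and satisfies $\int\eta\,d\mu=\|\theta_{(1)}\|$. Write $\eta=\tilde\eta+\sum a_jR_j$ with $\tilde\eta\in\Pi_{d-k}$, so that $\Delta=\sum a_j^2$. Then

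$$\|\theta_{(1)}\|^2\le\Delta\sum_j\Big(\int R_j\,d\mu\Big)^2=\Delta\iint K\,d\mu\,d\mu\le B\Delta.\qquad\square$$

A truncated $D$-optimal design for $\theta_{(1)}$ is nonsingular. Indeed, if a polynomial $Q\ne0$ of degree $j\le d$ vanished on its support, so would $x_1^{d-j}Q$, and $\theta_{(1)}$ would not be estimable. Kiefer's equivalence theorem [10] states that $K(x,x)\le s$ on $X$ for this design. Hence $|K|\le s$, and we recover the classical bound

$$\lambda_d(X)\ge1/s.\tag{2}$$

For $z\in\mathbf C^n$ let $\gamma_z(t)=\operatorname{Re}(e^{it}z)$. This curve is an ellipse, possibly degenerate. Put

$$Z=\{z:\gamma_z(t)\in X\text{ for all }t\}.$$

Let $c_d(P,z)$ be the coefficient of $e^{idt}$ in the trigonometric polynomial $P(\gamma_z(t))$.

**Lemma 2.2.** *For every design $\epsilon$, every $z\in Z$ and every complex polynomial $P$ of degree at most $d$,*

$$2\lambda_d(\epsilon)\,|c_d(P,z)|^2\le\int|P|^2d\epsilon .$$

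**Proof.** Let $P$ be real and $\tilde\eta\in\Pi_{d-k}$. On the ellipse, $P-\tilde\eta$ equals $2|c_d(P,z)|\cos(dt+\psi)$ plus lower harmonics. Its alternating mean over the $2d$ points $t=(\pi j-\psi)/d$ is $2|c_d(P,z)|$. So the norm (1) of $P$ is at least this number, and $\int P^2d\epsilon\ge4\lambda_d(\epsilon)|c_d(P,z)|^2$. For complex $P$, add these inequalities for its real and imaginary parts. $\square$

## 3 Direct Evaluation for Balls and Their Products.

Put $A_j(a)=a(a+1)\cdots(a+j-1)/j!$. For $a>0$ we have $A_d(a)\asymp d^{a-1}$, and

$$\sum_{j_1+\dots+j_r=d}\ \prod_{l=1}^r A_{j_l}(a_l)=A_d(a_1+\dots+a_r).\tag{3}$$

Let $\omega_n$ be the design on the unit ball $B^n$ with density proportional to $(1-|x|^2)^{-1/2}$. It is the projection of the uniform distribution on the sphere $S^n\subset\mathbf R^{n+1}$. Any discrete design with the same moments up to order $2d$ can replace it.

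**Theorem 3.1.**

(1) *Let $k=1$ and $A=A_d\big(\frac{n+1}2\big)$. For all $n\ge2$ and $d\ge1$,*

$$\frac1{2A}=\lambda_d(\omega_n)\le\lambda_d(B^n)\le\frac1{2A}\Big(\frac{n+2d-1}{n+d-1}\Big)^2 .$$

(2) *Let $X=B^{n_1}\times\dots\times B^{n_r}$, where $n_l\ge1$ and $\sum n_l=n$. For every fixed $k$,*

$$\lambda_d(X)\asymp\lambda_d(\omega_{n_1}\times\dots\times\omega_{n_r})\asymp d^{1-(n+r)/2}.$$

**Remark.** For $k=1$ the efficiency $\lambda_d(\omega_n)/\lambda_d(B^n)$ always exceeds $1/4$, and it tends to one as $n/d\to\infty$.

**Proof.** *Lower bounds.* Consider one ball $B^n$, now allowing $n=1$, and put $a=(n+1)/2$. The reproducing kernel of the spherical harmonics of degree $j$ on $S^n$ is a polynomial $Y_j$ in the scalar product. The Gegenbauer expansion [8] gives

$$Y_j=\frac{j+a-1}{a-1}\sum_{m=0}^jA_m(a-1)A_{j-m}(a-1)\,T_{|j-2m|},$$

where the $T_l$ are Chebyshev polynomials. For $n=1$ this means $Y_0=1$ and $Y_j=2T_j$ for $j\ge1$. Since $\frac{j+a-1}{a-1}A_j(a-1)=A_j(a)$, the coefficient of $T_j$ is $2A_j(a)$ for $j\ge1$. For $0\le m\le j/2$, the coefficient of $T_{j-2m}$ lies between $0$ and $4A_m(a-1)A_j(a)$.

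Polynomials on $B^n$ correspond to polynomials on $S^n$ that are even in the last coordinate. Hence the orthogonal polynomials of degree $j$ for $\omega_n$ have the kernel

$$K_j(x,x')=\tfrac12\sum_\pm Y_j\Big(x\cdot x'\pm\sqrt{1-|x|^2}\sqrt{1-|x'|^2}\Big).$$

The same averaging turns $T_l$ into a polynomial in $x$ of degree at most $l$, bounded by one. Thus $K_d(\cdot,x')$ is within $2A_d(a)$ of $\Pi_{d-1}$, and Lemma 2.1 gives $\lambda_d(\omega_n)\ge1/(2A)$.

For the product design, $K$ is the sum of the products $K_{j_1}\cdots K_{j_r}$ of the kernels of the factors, over $d-k<\sum j_l\le d$. Expand each factor as above. The terms in which some $m_l\ge k/2$ belong to $\Pi_{d-k}$. By (3), the sum of the others is bounded by $CS$, where $S=A_d\big(\frac{n+r}2\big)$. Lemma 2.1 gives the lower bound in statement (2).

*Upper bounds.* For one ball, let $\zeta=e'+ie''$, where $(e',e'')$ is a uniformly distributed orthonormal pair in $\mathbf R^{n+1}$. For any unit vector $e$, the variable $|\zeta\cdot e|^2$ has the Beta$(1,a-1)$ distribution (it equals one if $n=1$). Hence, for $j\ge0$ and $d\ge1$,

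$$\mathbf E|\zeta\cdot e|^{2j}=\frac1{A_j(a)},\qquad \mathbf E\big(1-|\zeta\cdot e|^2\big)^d=\frac{n-1}{n+2d-1}.\tag{4}$$

Let $z\in Z$ consist of the first $n$ coordinates of $\bar\zeta$. Define the polynomials

$$P_j(x)=\sum_\pm\Big(\zeta\cdot\big(x,\pm\sqrt{1-|x|^2}\big)\Big)^j .$$

At $x=\gamma_z(t)$ the two scalar products are $e^{it}$ and $(1-|\zeta_{n+1}|^2)e^{it}-\zeta_{n+1}^2e^{-it}$. Therefore

$$c_j(P_j,z)=1+(1-|\zeta_{n+1}|^2)^j\ge1,\qquad \mathbf E|P_j(x)|^2\le4/A_j(a).$$

Take expectations in Lemma 2.2 and use (4). Every design satisfies

$$2\lambda_d(\epsilon)\Big(1+\frac{n-1}{n+2d-1}\Big)^2\le\frac4A ,$$

which is the last inequality of statement (1). For $P=(x_1+ix_2)^d$ we have $\int|P|^2d\omega_n=1/A$, again by (4). Lemma 2.2 on the unit circle of the $(x_1,x_2)$-plane gives $\lambda_d(\omega_n)\le1/(2A)$.

For a product, make this construction independently in each factor, and put

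$$P=\sum_{j_1+\dots+j_r=d}\ \prod_lA_{j_l}(a_l)P^{(l)}_{j_l},\qquad z=(z^{(1)},\dots,z^{(r)}).$$

Then $c_d(P,z)\ge S$. Distinct summands are uncorrelated, since the law of each $\zeta^{(l)}$ is invariant under multiplication by $e^{i\psi}$. So $\mathbf E|P(x)|^2\le4^rS$, and Lemma 2.2 gives $\lambda_d(X)\le4^r/(2S)$. $\square$

## 4 Polynomial Regression on a Symmetric Convex Body.

**Theorem 4.1.** *If a symmetric convex body $X\subset\mathbf R^n$ is not an ellipsoid, then $\lambda_d(X)=O(d^{-n/2})$.*

**Remarks.**

(1) Together with Theorem 3.1, this shows that a symmetric body is an ellipsoid if and only if $d^{n/2}\lambda_d(X)$ is unbounded. The cylinder $B^{n-1}\times[-1,1]$ has $\lambda_d\asymp d^{-n/2}$.

(2) For $n=2$ the theorem matches the lower bound (2). So $\lambda_d\asymp d^{-1/2}$ for ellipses, and $\lambda_d\asymp d^{-1}$ for all other symmetric planar bodies.

(3) Symmetry cannot be dropped. Squaring the coordinates maps $S^n$ onto a simplex, and identifies $\Pi_d$ with the spherical polynomials of degree at most $2d$ that are even in every coordinate. Averaging $Y_{2d}$ over sign changes, as in section 3, gives $\lambda_d\ge1/\big(2A_{2d}(\frac{n+1}2)\big)\asymp d^{-(n-1)/2}$ for the simplex when $k=1$.

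For the proof we construct alternatives concentrated near inscribed ellipses. If $X$ is not an ellipsoid, they can be confined to tubes of width $1/d$ in one direction and $d^{-1/2}$ in the other $n-2$ directions. An averaging argument then shows that every design gives little weight to some such tube.

### 4.1 Polynomials Concentrated near an Ellipse

Let $h$ be the support function of $X$, and $X^\circ=\{\ell:h(\ell)\le1\}$. The dot product is bilinear, and we regard $\mathbf C^n$ as $\mathbf R^{2n}$ with $\langle v,z\rangle=\operatorname{Re}(\bar v\cdot z)$. We have

$$Z=\{z:|\ell\cdot z|\le1\text{ for all }\ell\in X^\circ\}.$$

This is a convex body containing $X$, and it is invariant under multiplication by $e^{it}$. Let $h_Z$ be its support function. The polar of $Z$ is the convex hull of the vectors $e^{i\psi}\ell$, $\ell\in X^\circ$. By Carathéodory's theorem every $v\in\mathbf C^n$ has a representation with at most $2n+1$ terms,

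$$v=\sum_j\mu_je^{i\psi_j}\ell_j,\qquad \ell_j\in X^\circ,\quad\mu_j>0,\quad\sum_j\mu_j=h_Z(v).\tag{5}$$

For $z\in Z$ define the *defect*

$$D(v,z)=h_Z(v)-\langle v,z\rangle=\sum_j\mu_j\big(1-\operatorname{Re}(e^{-i\psi_j}\ell_j\cdot z)\big).$$

It vanishes exactly when $v$ is an outer normal to $Z$ at $z$. In that case

$$\ell_j\cdot z=e^{i\psi_j}\quad\text{for all }j.\tag{6}$$

If $v\neq0$ has linearly dependent real and imaginary parts, then $v=\mu e^{i\psi}\ell$ with $\mu>0$ and $h(\ell)=1$. Since $X\subset Z$, we have $h_Z(v)=\mu$, so this is a representation (5) with one term.

Call a set $V\subset\mathbf C^n$ *$(b,d)$-admissible at $z$* if it has at most $b$ elements and each of them satisfies $h_Z(v)\le b$ and $D(v,z)\le b/d$.

**Lemma 4.1.** *Let $V$ be $(b,d)$-admissible at $z\in\partial Z$. There is a complex polynomial $P$ of degree at most $d$ with $|c_d(P,z)|\ge1/2$ and*

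$$|P(x)|\le C(n,b)\max_t\Big(1+d\sum_{v\in V}\big|v\cdot(x-\gamma_z(t))\big|\Big)^{-n},\qquad x\in X.$$

**Proof.** List together all pairs $(\mu_j,\ell_j)$ from representations (5) of the elements of $V$. Write $\ell_j\cdot z=r_je^{i\phi_j}$ with $0\le r_j\le1$. Then $\sum\mu_j\le b^2$ and $\sum\mu_j(1-r_j)\le b^2/d$. The integers $m_j=\lfloor d\mu_j/(2nb^2)\rfloor$ therefore satisfy

$$n\sum m_j\le d/2,\qquad n\sum m_j(1-r_j)\le1/2.\tag{7}$$

Number the pairs with $m_j\ge1$ as $j=1,\dots,M$. Since $z\in\partial Z$, there is $\ell_0\in X^\circ$ with $\ell_0\cdot z=e^{i\phi_0}$. For $\tau=(\tau_0,\dots,\tau_M)$ put $t=\tau_0-\phi_0$, $t_j=\tau_j-\phi_j-t$, and

$$F(\tau)=e^{idt}\prod_{j=1}^M\Big(\frac1{m_j}\sum_{l=1}^{m_j}e^{ilt_j}\Big)^n=\sum_\nu\pi_\nu e^{i\nu\cdot(\tau-\phi)} .$$

The $\pi_\nu$ are positive and sum to one. Each $\nu$ that occurs has positive integer entries with sum $d$, and $\nu_j\le nm_j$ for $j\ge1$. Define

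$$P(x)=\sum_\nu\pi_\nu e^{-i\nu\cdot\phi}\prod_{j=0}^M2T_{\nu_j}(\ell_j\cdot x).$$

For $l\ge1$, the coefficient of $e^{ilt}$ in $2T_l(r\cos(t+\phi))$ is $r^le^{il\phi}$. So (7) and Bernoulli's inequality give

$$c_d(P,z)=\sum_\nu\pi_\nu\prod_{j\ge1}r_j^{\nu_j}\ge\tfrac12 .$$

For $x\in X$, the value $P(x)$ is the sum of $F(\tau)$ over the $2^{M+1}$ choices $\tau_j=\pm\arccos(\ell_j\cdot x)$. Fix one choice and reduce each $t_j$ to $[-\pi,\pi]$ modulo $2\pi$. Summing the geometric progressions gives $|F(\tau)|\le C(1+\sum_{j=1}^M m_j|t_j|)^{-n}$.

Put $u=x-\gamma_z(t)$. Then $|\ell_j\cdot u|\le2$ for all $j$, and for $1\le j\le M$

$$|\ell_j\cdot u|=|\cos\tau_j-r_j\cos(t+\phi_j)|\le|t_j|+1-r_j .$$

Using (7) again,

$$d\sum_{v\in V}|v\cdot u|\le2nb^2\sum_j(m_j+1)|\ell_j\cdot u|\le C\Big(1+\sum_{j=1}^M m_j|t_j|\Big).$$

The required bound follows. $\square$

### 4.2 Normals to the Body of Inscribed Ellipses

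For $w\in\mathbf C^n$ let $z(w)$ be the point of $Z$ nearest to $w$, and let $v(w)=w-z(w)$. Both maps are $1$-Lipschitz and commute with multiplication by $e^{it}$. The pair $(z(w),v(w))$ runs exactly once through all pairs consisting of a point of $Z$ and an outer normal at that point, the zero normal included. Write

$$z(w)=\xi+iy,\qquad v(w)=q+ip,\qquad \Gamma(w)=(\xi,p)\in X\times\mathbf R^n .$$

By Rademacher's theorem $z(\cdot)$ is differentiable almost everywhere. Let $J(w)$ be the Jacobian determinant of $\Gamma$ at such points, and zero elsewhere. The function $J$ is bounded.

For $\xi\in X$ put

$$H(\xi,p)=\max\{p\cdot y:\xi+iy\in Z\}.$$

This function is convex in $p$ and concave in $\xi$. Let $f_p$ be the closed convex function equal to $-H(\cdot,p)$ on $X$ and to $+\infty$ outside. Directly from the definitions, $q+ip$ is an outer normal at $\xi+iy\in Z$ if and only if

$$p\cdot y=H(\xi,p)\quad\text{and}\quad q\text{ is a subgradient of }f_p\text{ at }\xi.\tag{8}$$

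**Lemma 4.2.** *Almost every $(\xi,p)\in X\times\mathbf R^n$ has exactly one preimage $w$ under $\Gamma$, and for it $q(w)=\nabla f_p(\xi)$. For every Borel function $\Psi\ge0$,*

$$\int\Psi\big(\xi(w),v(w)\big)\,|J(w)|\,dw=\int_{\mathbf R^n}\int_X\Psi\big(\xi,\nabla f_p(\xi)+ip\big)\,d\xi\,dp .\tag{9}$$

**Proof.** A solution $(y,q)$ of (8) exists whenever $\xi$ is interior to $X$. Any such $y$ is a subgradient of $H(\xi,\cdot)$ at $p$. Convex functions are differentiable almost everywhere, so by Fubini's theorem both $y$ and $q$ are unique for almost all $(\xi,p)$. Now (9) is the area formula [9, 3.2.5]. $\square$

Let $G$ be the set of those $w$ for which $J(w)\ne0$ and the vectors $p(w),q(w)$ are linearly independent.

**Lemma 4.3.** *If $G$ has measure zero, then $X$ is an ellipsoid.*

**Proof.** By (9), the vectors $p$ and $q=\nabla f_p(\xi)$ are dependent for almost all $(\xi,p)$. For such a pair with $p\ne0$, write $q+ip=\mu e^{i\psi}\ell$ with $h(\ell)=1$. Then $p=\mu\sin\psi\,\ell$, and (6) gives $\ell\cdot\xi=\cos\psi$, $\ell\cdot y=\sin\psi$. Hence

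$$H(\xi,p)=\mu\sin^2\psi=\sqrt{h(p)^2-(p\cdot\xi)^2}=:N_\xi(p).$$

By continuity in $p$, the function $N_\xi$ is convex for almost every $\xi$. By continuity in $\xi$, it is convex, and so a seminorm, for every $\xi\in X$.

Now take any $\ell$ with $h(\ell)=1$, and choose $\xi\in X$ with $\ell\cdot\xi=1$. Then $N_\xi(\ell)=0$, so $N_\xi(p+t\ell)=N_\xi(p)$ for all $p$ and $t$. This says that

$$h(p+t\ell)^2=h(p)^2+2t\,p\cdot\xi+t^2 .$$

Adding the identities for $t$ and $-t$ gives the parallelogram law for the norm $h$. Thus $h$ is Euclidean. $\square$

### 4.3 A Lemma on Convex Functions

The thin direction of a tube depends on $\nabla f_p$, which need not be continuous. The next lemma replaces the missing regularity.

**Lemma 4.4.** *Let $f:\mathbf R^m\to(-\infty,+\infty]$ be closed and convex, let $0<\beta\le1$, and let $\delta,\rho>0$. Let $U$ be the set of points $u$ with $|u|\le\rho$ at which $f$ has a subgradient $q$ satisfying*

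$$\beta\le|q|\le1/\beta,\qquad|q\cdot u|\le\delta .$$

*Then the measure of $U$ is at most $C(m,\beta)\,\delta\rho^{m-1}$.*

**Proof.** The cases $m=1$ and $\delta\ge\rho$ are obvious. Otherwise, cover $U$ by $2m$ compact sets, on each of which $q\cdot e\ge\beta/\sqrt m$ for a fixed unit vector $e$. It suffices to treat one of them.

In cylindrical coordinates about the axis $\mathbf Re$, it is enough to bound by $C\delta\rho$ the area of its section by each plane containing this axis. The projection of $q$ on such a plane is a subgradient of the restriction of $f$, with the same scalar products with $u$ and $e$. So we may work in a plane, which we identify with $\mathbf C$.

Move the origin to $(2\sqrt m\,\delta/\beta)e$. On our set we now have

$$|u|\le C\rho,\qquad c\le|q|\le C,\qquad -C\delta\le q\cdot u<0 ,$$

where $q\cdot u$ is still the real scalar product. By Alexandrov's theorem [13, Theorem 13.51], after discarding a null set we may assume that $q=\nabla f(u)$ and that $\nabla f$ is differentiable at $u$ relative to its domain. Its derivative $f''$ is symmetric and nonnegative definite. Consider the complex quotient

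$$g(u)=\nabla f(u)/u=\kappa+i\kappa',\qquad\kappa=\frac{q\cdot u}{|u|^2}<0 .$$

The map $g$ is injective on our set. Indeed, $g(u)=g(u')$ implies

$$0\le(\nabla f(u)-\nabla f(u'))\cdot(u-u')=\kappa|u-u'|^2 .$$

Its differential is $\dot u\mapsto(f''\dot u-g\dot u)/u$, with determinant

$$\frac{\det(f''-\kappa I)+\kappa'^2}{|u|^2}\ge\frac{|g|^2}{|u|^2}=\frac{|q|^2}{|u|^4}.$$

On the part of our set where $R/2<|u|\le R$, this determinant is at least $cR^{-4}$. The image of that part lies in the rectangle $|\kappa|\le C\delta R^{-2}$, $|\kappa'|\le CR^{-1}$. The area formula applies, since our set is a countable union of pieces on which $g$ is Lipschitz. It shows that this part has area at most $C\delta R$. Summing over $R=2^{-j}C\rho$, $j\ge0$, completes the proof. $\square$

### 4.4 Averaging over Ellipses

**Lemma 4.5.** *Let $\alpha=1/2$ or $\alpha=1$. Suppose that a set $G'\subset G$ of positive measure has the following property. For each $w\in G'$ there is $b$ such that, for all large $d$, some $(b,d)$-admissible set $V$ at $z(w)$ satisfies*

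$$\sum_{v\in V}|v\cdot u|\ge b^{-1}d^{\alpha-1}|u|\qquad\text{for all }u\in\mathbf R^n.\tag{10}$$

*Then $\lambda_d(X)=O\big(d^{-1-\alpha(n-2)}\big)$.*

**Proof.** Let $|q\wedge p|$ be the area of the parallelogram spanned by $q$ and $p$. For $0<\beta\le1$ put

$$\Lambda=\{q+ip:\ |q+ip|\le1/\beta,\ |q\wedge p|\ge\beta\},\qquad\Omega=\{w:v(w)\in\Lambda\}.$$

Both sets are invariant under multiplication by $e^{it}$. Choosing $\beta$ small and shrinking $G'$, we may assume $G'\subset\Omega$. For $x\in X$ put

$$W(w,x)=1+d^\alpha|u|+d\,|v(w)\cdot u|,\qquad u=\xi(w)-x .$$

*Step 1.* We show that, uniformly in $x\in X$,

$$\int_\Omega|J(w)|\,W(w,x)^{-2n}\,dw\le Cd^{-2-\alpha(n-2)}.\tag{11}$$

Pass to the variables $(\xi,p)$ by (9). Only $\beta^2\le|p|\le1/\beta$ contributes. Fix such a $p$ and $R\ge1$, and consider the $\xi$ for which $q+ip\in\Lambda$ and $W\le R$. They satisfy

$$|u|\le Rd^{-\alpha},\qquad|p\cdot u|\le R/d,\qquad|q\cdot u|\le R/d .$$

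Write $u=u'+\tau p/|p|$ with $u'\perp p$, and let $q'$ be the projection of $q$ on $p^\perp$. Then

$$|\tau|\le CR/d,\qquad|q'\cdot u'|\le CR/d,\qquad\beta^2\le|q'|\le1/\beta .$$

For fixed $\tau$, the vector $q'$ is a subgradient of $u'\mapsto f_p(x+u'+\tau p/|p|)$. Apply Lemma 4.4 with $m=n-1$ and integrate over $\tau$. The set of $\xi$ in question has measure at most $CR^nd^{-2-\alpha(n-2)}$. Summing over $R=2^j$ with weights $R^{-2n}$ and integrating over $p$ gives (11).

*Step 2.* Fix $w\in G'$ and put $z=z(w)=\xi+iy$. Constants in this step may depend on $w$. We construct an alternative whose square is controlled by the integrand of (11).

Since $v(w)\ne0$, we have $z\in\partial Z$. The vectors $\xi$ and $y$ are independent. Otherwise $z\in e^{i\psi}\mathbf R^n$ for some $\psi$, and (5), (6) would give $v(w)\in e^{i\psi}\mathbf R^n$, contrary to $w\in G$.

For every $w'$,

$$\Gamma(e^{it}w')=\big(\operatorname{Re}(e^{it}z(w')),\ \operatorname{Im}(e^{it}v(w'))\big).$$

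Multiplication by $e^{it}$ has real determinant one. Differentiating at $w'=w$, we see that $t\mapsto J(e^{it}w)$ is a real trigonometric polynomial. It is nonzero at $t=0$. Let $l\le2n$ be its exact degree. As $\xi$ and $y$ are independent, $\cos t$ and $\sin t$ are linear forms in $\gamma_z(t)$. So there is $Q\in\Pi_l$ with

$$Q(\gamma_z(t))=J(e^{it}w),\qquad c_l(Q,z)\ne0 .$$

Adjoin $v(w)$ to $V$, increasing $b$ if necessary. For large $d$, let $P_0$ be given by Lemma 4.1 with $d-nl$ in place of $d$, and put $P=P_0Q^n$. Then

$$|c_d(P,z)|\ge\tfrac12|c_l(Q,z)|^n .$$

Write $W_t=W(e^{it}w,x)$. Since $\xi(e^{it}w)=\gamma_z(t)$ and $v(e^{it}w)=e^{it}v(w)$, Lemma 4.1 and (10) give $|P_0(x)|\le C\max_tW_t^{-n}$. The function $t\mapsto W_t$ is at least one and has Lipschitz constant at most $Cd$. So it stays below twice its minimum on an interval of length $c/d$, whence

$$|P_0(x)|^2\le Cd\int_0^{2\pi}W_t^{-2n}\,dt .$$

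For every $t$ we have $|Q(x)|\le|J(e^{it}w)|+C|x-\gamma_z(t)|$ and $|x-\gamma_z(t)|\le d^{-1/2}W_t$. As $J$ is bounded,

$$|Q(x)|^{2n}\le C\big(|J(e^{it}w)|+d^{-n}W_t^{2n}\big).$$

Consequently

$$|P(x)|^2\le Cd\int_0^{2\pi}|J(e^{it}w)|\,W_t^{-2n}\,dt+Cd^{1-n},\qquad x\in X.\tag{12}$$

*Step 3.* Put $\varrho=1+\alpha(n-2)$, so that $\varrho\le n-1$. Choose designs $\epsilon_d$ with $\lambda_d(\epsilon_d)\ge\lambda_d(X)/2$, and set

$$\Phi_d(w)=d^{1+\varrho}\int_X\int_0^{2\pi}|J(e^{it}w)|\,W(e^{it}w,x)^{-2n}\,dt\,d\epsilon_d(x).$$

By (11) and the invariance of $\Omega$, the integrals $\int_{G'}\Phi_d\,dw$ are bounded in $d$. By (12) and Lemma 2.2, for each $w\in G'$ and all large $d$,

$$d^{\varrho}\lambda_d(X)\le C_w\big(\Phi_d(w)+1\big).$$

If $d^\varrho\lambda_d(X)$ tended to infinity along a subsequence, so would $\Phi_d(w)$ for every $w\in G'$. This contradicts Fatou's lemma. $\square$

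**Proof of Theorem 4.1.** By Lemma 4.3, $G$ has positive measure. We verify the assumption of Lemma 4.5 with $G'=G$ and $\alpha=1/2$.

Let $w\in G$, $z=z(w)$ and $v_0=v(w)$. Take an orthonormal basis $e_1,\dots,e_{2n}$ of $\mathbf R^{2n}$. Let $z_j$ and $v_j$ be the values of $z(\cdot)$ and $v(\cdot)$ at $w+d^{-1/2}e_j$. The vectors $v_j$ are bounded in $d$. Since $v_j$ is a normal at $z_j$ and $v_0$ is a normal at $z$,

$$D(v_j,z)=\langle v_j,z_j-z\rangle\le\langle v_j-v_0,z_j-z\rangle\le1/d .$$

Thus $V=\{v_0,\dots,v_{2n}\}$ is $(b,d)$-admissible at $z$, with $b$ independent of $d$. Further,

$$\operatorname{Im}(v_j-v_0)=d^{-1/2}\big(\partial_jp(w)+o(1)\big),$$

and the vectors $\partial_jp(w)$ span $\mathbf R^n$ because $J(w)\ne0$. This gives (10) for large $d$, after increasing $b$. Lemma 4.5 yields $\lambda_d(X)=O(d^{-n/2})$. $\square$

## 5 Polynomial Regression on Polytopes and Nearby Bodies.

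**Theorem 5.1.** *Every symmetric polytope $X_0\subset\mathbf R^n$ with interior points has a neighbourhood in the Hausdorff metric in which each symmetric convex body satisfies $\lambda_d(X)\asymp d^{1-n}$. In particular, this order holds on an open dense set of symmetric convex bodies.*

**Proof.** The lower bound is (2). For the upper bound, choose an interior point $\xi_0$ of $X_0$ at which distinct vertices $\ell$ of $X_0^\circ$ give distinct values $\ell\cdot\xi_0$. Choose $p_0$ outside all proper subspaces spanned by vertices of $X_0^\circ$.

**Lemma 5.1.** *Suppose that $X$ is close enough to $X_0$, and that $\Gamma(w)$, constructed for $X$, is close enough to $(\xi_0,p_0)$. Then in every representation (5) of $v(w)$ the vectors $\ell_j$ span $\mathbf R^n$.*

**Proof.** Otherwise there is a sequence of bodies $X\to X_0$, with normals $q+ip$ at points $\xi+iy$, such that $(\xi,p)\to(\xi_0,p_0)$ and the $\ell_j$ do not span. Eventually $X$ contains a ball of fixed radius $\rho$ about $\xi$. Since $X\subset Z$, the definition of a normal gives $\rho|q|\le p\cdot y$. Hence $q$ and $\sum\mu_j$ stay bounded.

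Pass to a subsequence along which the number of terms is constant and $y,\mu_j,e^{i\psi_j},\ell_j$ converge. The limiting vectors $\ell_j\in X_0^\circ$ span a proper subspace. It contains $p_0=\sum\mu_j\sin\psi_j\,\ell_j$.

The limit point $z_0=\xi_0+iy_0$ satisfies $|\ell\cdot z_0|\le1$ on $X_0^\circ$, with equality at each $\ell_j$ by (6). Write $\ell_j$ as a convex combination of vertices. Since the unit disc is strictly convex, all vertices with positive weight give the same value $\ell\cdot z_0$, and so the same value $\ell\cdot\xi_0$. Thus each $\ell_j$ is itself a vertex. This contradicts the choice of $p_0$. $\square$

Fix such an $X$. Let $G'$ consist of the $w$ with $J(w)\ne0$ and with $\Gamma(w)$ in the neighbourhood given by the lemma. By (9), $G'$ has positive measure. It lies in $G$, because dependent $p$ and $q$ would give a representation with one term.

For $w\in G'$, take $V=\{e^{i\psi_j}\ell_j\}$ from a representation of $v(w)$. By (6), its elements have $h_Z=1$ and zero defect at $z(w)$. By Lemma 5.1, condition (10) holds with $\alpha=1$. Lemma 4.5 gives $\lambda_d(X)=O(d^{1-n})$. The last assertion follows because symmetric polytopes are dense among symmetric convex bodies. $\square$

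**Remarks.**

(1) On the bodies of Theorem 5.1, and on every symmetric planar body other than an ellipse, the truncated $D$-optimal design is maximin up to a factor bounded in $d$.

(2) The constants in Theorems 4.1 and 5.1 depend on $X$ and are not explicit. We have not determined exact maximin designs. Products of balls give $\lambda_d\asymp d^{-j/2}$ for each integer $j$ from $n-1$ to $2n-2$. For $n\ge3$ we do not know whether other orders occur between $d^{-n/2}$ and $d^{1-n}$.
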